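# A Sinai factor theorem for directed information, and the classification of modality-independent Granger measures on ergodic processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Directed information has been proposed as the version of Granger causality that applies to every recording modality. This paper proves a uniqueness theorem behind that proposal, for stationary ergodic processes on standard Borel alphabets with finite directed information rate. Consider any quantity defined on all such pairs with two properties: (a) it depends only on the joint law of the target's past and the one-step forecast that the source makes possible, and (b) for a finite-alphabet source without feedback, it is unchanged when the target is reduced, letter by letter, to a statistic whose whole record is sufficient for the source. We show that these quantities are exactly the functions of the directed information rate. No loss function, additivity, monotonicity, continuity or estimability is assumed. The result follows from an exact coding theorem. The forecast law of the source is reproduced by an i.i.d. input which receives no feedback and is a stationary function of the target's record. Its letter distribution can be any finite distribution whose entropy equals the directed information rate. When the source is the target itself, this gives Sinai's factor theorem at full entropy. We next extend the classification to causally conditioned directed information, under one further assumption.

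**Keywords** Causality; Directed information; Sufficiency; Bernoulli factors; Posterior matching

## 1 Introduction

Granger (1969) held that one process causes another when it helps to predict it. This says when an influence is present, but it leaves open how large the influence is. Squared error, classification error and the various divergences all give different answers. The choice matters most when recordings of different kinds are compared, such as spike trains and field potentials.

Quinn et al. (2011) argued that directed information carries Granger's idea over to arbitrary modalities, and that its value measures the strength of an influence. They supported this with its roles in prediction and in communication with feedback. Their argument raises a question that it does not settle: could a different quantity be equally faithful to Granger and equally independent of modality?

We state the two requirements as invariance properties. We then prove that, for ergodic pairs of finite directed information rate, the rate is a complete invariant. In particular, the Gaussian log variance ratio has exactly one extension with both properties, namely twice the directed information rate.

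Invariance alone permits no passage to a limit, so coding theorems with a small error or a small loss of rate are of no use here. The main work is therefore an exact theorem. An influence of finite rate $I$ can be replaced, with no change in the forecast law, by an i.i.d. message of entropy exactly $I$ that can be read from the target without error. The original pair may have feedback, infinite memory and real values.

Section 2 fixes notation, and Section 3 reviews earlier work. Section 4 states the factor theorem and derives the classification. Section 5 constructs the factor. Section 6 treats networks, and Section 7 gives examples. Three lemmas are proved in the appendices.

## 2 Definitions and notations

- Processes are indexed by $\mathbb Z$, take values in standard Borel spaces, and are jointly stationary unless stated otherwise. We write $\mathbf X$ for the whole record, $X^t=(X_s:s\le t)$ and $X_s^t=(X_s,\dots,X_t)$. Logarithms are natural.

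- A process $B$ is a *factor* of $Y$ if $B_t=\varphi((Y_{t+s})_{s\in\mathbb Z})$ a.s. for one measurable map $\varphi$.

- $P_\omega$ denotes the conditional law of $Y_0$ given $Y^{-1}=\omega$.

- A *forecast* for $Y$ is a random probability measure $Q$, jointly distributed with $Y^{-1}$, such that $\mathrm E[Q\mid Y^{-1}]=P_{Y^{-1}}$. Its *gain* is $\mathrm E\,D(Q\|P_{Y^{-1}})$, where $D$ is the Kullback–Leibler divergence.

- A source $X$ supplies the forecast $Q=\mathrm P(Y_0\in\cdot\mid Y^{-1},X^0)$. The *forecast law* of $(X,Y)$ is the joint law of $(Y^{-1},Q)$. The *directed information rate* is the gain of this forecast:
$$\mathcal I(X\to Y)\triangleq \mathrm I(X^0;Y_0\mid Y^{-1}).$$
For finite alphabets this is the limit of the normalized directed information of Massey (1990); see Quinn et al. (2011, Appendix A).

- The pair $(X,Y)$ has *no feedback* if $X_0$ is independent of $Y^{-1}$ given $X^{-1}$.

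Besides the standard ergodic and martingale theorems, we use three classical facts.

- *Kernel representation.* A probability kernel into a standard Borel space is the image of the uniform law on an interval under a jointly measurable map (Kallenberg 2002, Lemma 3.22).

- *Rokhlin's lemma.* For an aperiodic ergodic process, $n\ge1$ and $\epsilon>0$, there is an event of probability greater than $(1-\epsilon)/n$ whose first $n$ shifts are disjoint.

- *The Hardy–Littlewood inequality.* There is an absolute constant $C_0$ such that, for nondecreasing $G:[0,1]\to[0,1]$ and $a>0$,
$$\mathrm{Leb}\Big\{\xi:\ \sup_{\xi'\ne\xi}\frac{|G(\xi')-G(\xi)|}{|\xi'-\xi|}>a\Big\}\le\frac{C_0}{a}.\tag{1}$$

## 3 Previous approaches to justifying the directed information

### 3.1 Prediction and axioms

For Gaussian processes, the log variance ratio of Geweke (1982) is twice the transfer entropy (Barnett et al. 2009). Directed information is thus one extension of the classical measure.

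The closest uniqueness result is due to Jiao et al. (2015). They consider the reduction in Bayes risk under one fixed loss, for a predicted variable with a finite alphabet of at least three letters. They show that a sufficiency axiom forces this reduction to be a multiple of mutual information, and they apply this to directed information. The idea of a sufficiency axiom on the target is theirs. We impose it on whole records, which is a stronger use of it, and in exchange assume no formula for the measure. Neither theorem formally contains the other.

### 3.2 Communication with feedback

Posterior matching achieves rates below the mutual information on a large class of memoryless channels with feedback (Horstein 1963; Shayevitz and Feder 2011). Our encoder uses its update rule. We also use the random rotations of Li and El Gamal (2015), and the control of the inverse update by a maximal inequality from Shayevitz and Feder (2016).

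Last-in, first-out coding appears in Meshalkin (1959) and Townsend et al. (2019). Backward decoding of feedback codes appears in Ooi and Wornell (1998). Kieffer (1981) constructed zero-error stationary codes without feedback at rates below capacity. Here we need zero error and the exact rate together, with the law of the output prescribed.

### 3.3 Ergodic theory

Sinai (1964) proved that an ergodic process has every i.i.d. process of no greater entropy as a factor. Burton and Rothstein (1977) introduced Baire category proofs of such theorems. We borrow that strategy, applied to a space of encoders. Ornstein and Weiss (2007) characterized entropy among the isomorphism invariants that can be consistently estimated. Our classification needs no assumption of that kind, because the coding is exact.

## 4 Directed information as a complete invariant of statistical causality

### 4.1 Motivation and setup

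A *measure of influence* assigns a value $J(X\to Y)$, in an arbitrary set, to the law of each ergodic pair with $\mathcal I(X\to Y)<\infty$.

- **Assumption 1 (Granger's principle).** *Pairs with the same forecast law have the same value of $J$.*

  The source matters only through what it does to the prediction of the target. Any dependence on the law of the target is allowed. The assumption holds for the reduction in optimal one-step risk under any loss, and for any expected divergence between the two forecasts. For a binned spike train, it says that $J$ is determined by the joint law of the spiking history and the conditional intensity.

- **Assumption 2 (modality independence).** *Let $X$ have a finite alphabet and let $(X,Y)$ have no feedback. If $Y'_t=\phi(Y_t)$ for a measurable $\phi$, and $\mathbf X$ is independent of $\mathbf Y$ given $\mathbf Y'$, then $J(X\to Y')=J(X\to Y)$.*

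  Suppose that the response to an external stimulus is recorded by two instruments. If the complete record of the first makes the second uninformative about the stimulus, then discarding the second should not change the measured influence.

The following form of the Granger–Sims equivalence (Chamberlain 1982; Gouriéroux et al. 1987) connects the two assumptions.

**Lemma 1** *If $X$ has a finite alphabet and $(X,Y)$ has no feedback, then*
$$\mathcal I(X\to Y)=\mathrm H(X_0\mid X^{-1})-\mathrm H(X_0\mid X^{-1},\mathbf Y).$$

Appendix A gives the proof.

### 4.2 The factor theorem

**Theorem 1** *Let $Y$ be ergodic, let $Q$ be a forecast for $Y$ with gain $I<\infty$, and let $p$ be a distribution on a finite set. Then $\mathrm H(p)=I$ if and only if $Y$ has a factor $B$ such that*

*(a) $B_0$ has law $p$ and is independent of $(B^{-1},Y^{-1})$;*

*(b) the forecast law of $(B,Y)$ is the law of $(Y^{-1},Q)$.*

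By (a), $B$ is i.i.d. and receives no feedback. By (b), it predicts $Y$ exactly as well as $Q$ does, under every loss at once. Yet it is a function of the record of $Y$ alone.

For a finite alphabet, take $Q$ to be the point mass at $Y_0$. Then $I$ is the entropy rate of $Y$, and we recover Sinai's theorem at full entropy. The proof of Theorem 1, in Section 5, does not use Sinai's theorem.

### 4.3 The classification

**Theorem 2** *A measure of influence satisfies Assumptions 1 and 2 if and only if there is a function $f$ on $[0,\infty)$ such that*
$$J(X\to Y)=f\big(\mathcal I(X\to Y)\big)$$
*for every ergodic pair of finite rate.*

*Proof* The rate is a function of the forecast law, so $f(\mathcal I)$ satisfies Assumption 1. In the setting of Assumption 2, $(X,Y')$ also has no feedback, and
$$\mathrm H(X_0\mid X^{-1},\mathbf Y)=\mathrm H(X_0\mid X^{-1},\mathbf Y').$$
By Lemma 1 the two rates agree.

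Conversely, let $J$ satisfy both assumptions. For each $r\ge0$ fix a finite distribution $p_r$ of entropy $r$. Put $f(r)=J(B\to B)$, where $B$ is i.i.d. with law $p_r$.

Given a pair of rate $r$, take $B$ from Theorem 1 with $p=p_r$, and set $Z_t=(B_t,Y_t)$. The pair $(B,Z)$ is ergodic, has no feedback, and has rate $r$ by Lemma 1. Both coordinates of $Z$ are sufficient for $\mathbf B$: the first is $B$ itself, and the record of the second determines $\mathbf Z$. Assumption 1, followed by two uses of Assumption 2, gives
$$J(X\to Y)=J(B\to Y)=J(B\to Z)=J(B\to B)=f(r).\qquad\square$$

The proof introduces no new infinite alphabet. The theorem therefore also holds for measures defined only on finite-alphabet ergodic pairs.

**Corollary 1** *Let $J$ be a real-valued measure of influence satisfying Assumptions 1 and 2.*

1. *Suppose that $J$ equals the log variance ratio $\log(1+a^2)$ on all pairs $Y_t=aX_{t-1}+N_t$, with $X,N$ independent standard Gaussian white noises. Then $J=2\mathcal I$.*
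2. *If $J$ is nonnegative and additive over independent i.i.d. pairs, then $J$ is a constant multiple of $\mathcal I$.*
3. *If enlarging the source never decreases $J$, then $f$ is nondecreasing.*

*Proof* In (1), the rates $\frac12\log(1+a^2)$ cover $[0,\infty)$. In (2), $f$ is nonnegative and additive, hence linear. For (3), let $B,B'$ be independent i.i.d. processes, and compare the sources $B$ and $(B,B')$ for the target $(B,B')$. $\square$

## 5 Construction of the factor

If $B$ is as in Theorem 1, then (b) and Lemma 1 give $I=\mathcal I(B\to Y)=\mathrm H(p)$. It remains to construct $B$ when $\mathrm H(p)=I$.

If $I=0$, then $Q=P_{Y^{-1}}$ a.s. and a constant $B$ works. Assume from now on that $I>0$, and discard the letters $b$ with $p(b)=0$.

### 5.1 Parameterizing the forecast

Since $I>0$, there is a measurable set $C$ such that $Q(C)$ is not a.s. a function of $Y^{-1}$. Let $\mu(\omega)$ be a conditional median of $Q(C)$. Breaking ties at random, split the conditional law of $Q$ given $\omega$ into two halves of equal mass, with $Q(C)\ge\mu(\omega)$ on the first and $Q(C)\le\mu(\omega)$ on the second.

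Apply kernel representation to the first half on $[0,\frac12)$ and to the second on $[\frac12,1)$. This gives probability measures $K_{\omega,\theta}$ such that, for $\Theta$ uniform and independent of $Y^{-1}$,
$$(Y^{-1},K_{Y^{-1},\Theta})\ \text{ has the law of }\ (Y^{-1},Q).\tag{2}$$

The function $(K_{\omega,\theta}(C)-\mu(\omega))\sin2\pi\theta$ is nonnegative a.e. and is not a.e. zero. Hence
$$\gamma(\omega)\triangleq\Big|\int_0^1K_{\omega,\theta}(C)e^{-2\pi i\theta}\,d\theta\Big|^2$$
has positive mean. Fix $c$ with $0<c<\mathrm E\gamma(Y^{-1})$.

Since $I<\infty$, there is a jointly measurable density $\rho$ with $K_{\omega,\theta}(dy)=\rho(y\mid\theta,\omega)P_\omega(dy)$ for a.e. $(\omega,\theta)$. Since $Q$ is a forecast, $\int_0^1\rho(y\mid\theta,\omega)\,d\theta=1$ for a.e. $(\omega,y)$.

### 5.2 The proposed encoding procedure

Partition $[0,1)$ into intervals $[a_b,a_b+p(b))$, one for each letter $b$. To *push* $b$ onto a number $\xi$ is to replace $\xi$ by $a_b+p(b)\xi$. Both $b$ and $\xi$ can be read from the result.

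The encoder keeps a register in $[0,1]$ and a queue of letters. At each time it receives a *command*, consisting of the word "hold" or "release" and a rotation $v\in[0,1)$. At time $t$, starting from the register value $\Xi_{t-1}$, it proceeds as follows.

1. Draw $B_t$ from $p$, independently of everything so far, and append it to the queue.
2. On "release", push all queued letters, oldest first, and empty the queue.
3. Add $v$ to the register modulo 1. Call the result $\Theta_t$.
4. Draw $Y_t$ from $K_{Y^{t-1},\Theta_t}$.
5. Set the register to $\Xi_t=F_t(\Theta_t)$, where $F_t(\theta)=\int_0^\theta\rho(Y_t\mid s,Y^{t-1})\,ds$.

Call the encoder *balanced* at time $t$ if two conditions hold. First, $Y^t$ has the law of the past of the given process. Second, given $Y^t$, the register and the queued letters are independent, the register is uniform, and each letter has law $p$.

**Lemma 2** *Suppose that the encoder is balanced at time $t-1$, and that the queue length and the next command are functions of $Y^{t-1}$. Then, given $Y^{t-1}$, each register value in Steps 2 and 3 is uniform, and the encoder is balanced at time $t$.*

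*Proof* Pushing an independent letter of law $p$ preserves uniformity, and so does a rotation. Thus, given $Y^{t-1}$, the value $\Theta_t$ is uniform and independent of the remaining queue. It follows that $Y_t$ has conditional law $P_{Y^{t-1}}$.

By Bayes' rule, given $Y^t$, the value $\Theta_t$ is still independent of the queue and has the continuous distribution function $F_t$. So $\Xi_t$ is uniform. $\square$

A *schedule* is a measurable map $\sigma$ from pasts to commands. It issues $\sigma(Y^{t-1})$ at time $t$, and it is *admissible* if it releases with positive probability.

For an admissible schedule, take the queue length at time $t$ to be the number of consecutive holds ending at $t$. This is a.s. finite by ergodicity. By Lemma 2, balance then defines an invariant law for the Markov chain $(Y^t,\Xi_t,\text{queue})$. Let $\mathrm P_\sigma$ be the resulting two-sided stationary law of $(B,\Theta,Y)$.

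Under every $\mathrm P_\sigma$, the process $Y$ has its prescribed law and property (a) of Theorem 1 holds. We must find a schedule under which $B$ can be decoded.

### 5.3 Decoding on a finite window

While the encoder holds, the output locates the register with exponential accuracy.

**Lemma 3** *Start the encoder balanced at time 0. Let it hold for $k$ steps, with independent uniform rotations $V_1,\dots,V_k$. Then there is an estimate $\widehat\Xi_0\in[0,1]$, computed from $(Y^k,V_1^k)$, such that*
$$\mathrm P\big(|\widehat\Xi_0-\Xi_0|>e^{-ck}\big)\to0\quad\text{as }k\to\infty.$$

Appendix B gives the proof.

From such an estimate, the decoder runs the encoder backward. Undoing the pushes magnifies errors at rate $\mathrm H(p)$, and undoing Step 5 shrinks them at rate $I$. These rates cancel. A hold occupying any fixed fraction of a long window therefore suffices to decode almost everything before it.

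**Lemma 4** *Let $\sigma$ be a schedule and $L\ge2$ an integer. For $k\ge L$ put*
$$n=k(L+1),\qquad S=\{1,L+1,\dots,(k-1)L+1\}\cup\{kL+1,\dots,n\}.$$
*For some such $k$ there are fixed commands $(s_i)_{i\in S}$, with $s_1$ a release, that have the following property. Start the encoder balanced at time 0 with an empty queue. Use $s_i$ at each time $i\in S$ and use $\sigma$ at the other times. Then $B_1^{(k-1)L}$ can be recovered from $Y^n$ with error probability less than $1/L$.*

Appendix C gives the proof.

### 5.4 Proof of Theorem 1

Identify schedules that agree a.s., and put
$$d(\sigma,\sigma')=\mathrm P\big(\sigma(Y^{-1})\ne\sigma'(Y^{-1})\big).$$
This metric is complete by the Borel–Cantelli lemma. The admissible schedules form a nonempty open subset, so Baire's theorem applies to them. Define
$$e(\sigma)=\inf_\varphi\mathrm P_\sigma\big(\varphi(\mathbf Y)\ne B_0\big).$$
We show that $\{e<\epsilon\}$ is open and dense for every $\epsilon>0$.

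**1. Openness.** By martingale convergence, the infimum can be restricted to functions of finite windows $Y_{-M}^M$. It is therefore enough to show that the law of $(B_0,Y_{-M}^M)$ is continuous in $\sigma$, in total variation.

Fix $\sigma$ and $\eta>0$, and put $s=-M-1$. Choose $q$ so that $\sigma$ releases during $(s-q,s]$ with probability at least $1-\eta$. Start the chains for $\sigma$ and $\sigma'$ at time $s$ in their invariant laws. Give them the same $Y^s$, register and letters, and the same randomness for Step 4.

Suppose that such a release occurs, and that the schedules agree along the $\sigma$-trajectory during $(s-q,M]$. Then the initial queues agree, and the two runs coincide through time $M$. The total variation distance is thus at most $\eta+(q+2M+1)d(\sigma,\sigma')$.

**2. Density.** Fix $\sigma$ and $L$, and take $k,n,S$ from Lemma 4. Let $g(\omega)$ be the error probability in that lemma, conditional on $Y^0=\omega$.

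Since $I>0$, $Y_0$ is not determined by its past, so $Y$ is aperiodic. There is a set $A$ of pasts such that the times $t$ with $Y^t\in A$ are at least $n$ apart, and
$$n\,\mathrm P(Y^0\in A)>1-1/L.$$
To obtain it, approximate the event in Rokhlin's lemma by one that depends on finitely many coordinates, and delay it until it depends only on the past. Then delete the occurrences that were preceded by another within $n-1$ steps. The loss of probability tends to zero with the approximation error.

The $n$ delayed events $\{Y^{-j}\in A\}$, $0\le j<n$, are disjoint and have the same properties. Replacing $A$ by one of them, we may also assume that
$$n\,\mathrm E\big[g(Y^0);\,Y^0\in A\big]\le\mathrm Eg(Y^0)<1/L.\tag{3}$$

Define $\sigma'$ to issue $s_i$ at time $t$ if $Y^{t-i}\in A$ for some $i\in S$, and to follow $\sigma$ otherwise. There is at most one such $i$. The schedule $\sigma'$ is admissible, and
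$$d(\sigma,\sigma')\le|S|/n=2k/n\le2/L.$$

Call $(s,s+n]$ a window if $Y^s\in A$. At time $s+1$, the encoder first pushes any letters left in its queue. Given $Y^s$, this leaves a uniform register and no old letters. From there the window runs exactly as in Lemma 4.

The decoder locates the windows from $\mathbf Y$ and decodes each one. It can miss $B_0$ in three ways:

- Time 0 lies in no window. This has probability less than $1/L$.
- Time 0 is among the last $k+L$ places of a window. This has probability at most $2k/n\le2/L$.
- Decoding of its window fails. By (3), this has probability less than $1/L$.

Thus $e(\sigma')\le4/L$. Since $L$ is arbitrary, density follows.

**3. The factor.** Baire's theorem gives an admissible $\sigma$ with $e(\sigma)=0$. Under $\mathrm P_\sigma$, the letter $B_0$ is a.s. a function of $\mathbf Y$. By stationarity, $B$ is a factor of $Y$, and it satisfies (a).

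**4. The forecast law.** Lemma 1 now gives
$$\mathrm I(B^0;Y_0\mid Y^{-1})=\mathrm H(p)=I.$$
Given $(Y^{-1},B^0,\Theta_0)$, the law of $Y_0$ is $K_{Y^{-1},\Theta_0}$. By Lemma 2 and (2),
$$\mathrm I(B^0,\Theta_0;Y_0\mid Y^{-1})=I.$$
Since $I$ is finite, the chain rule gives $\mathrm I(\Theta_0;Y_0\mid Y^{-1},B^0)=0$. Therefore
$$\mathrm P(Y_0\in\cdot\mid Y^{-1},B^0)=K_{Y^{-1},\Theta_0}\quad\text{a.s.},$$
and (2) yields (b). $\square$

## 6 Causal conditioning in a network of processes

To separate direct influences from indirect ones, Quinn et al. (2011) condition causally on other recorded processes $W$. The relevant rate is
$$\mathcal I(X\to Y\|W)\triangleq\mathrm I(X^0;Y_0\mid Y^{-1},W^0).$$
Let $J(X\to Y\|W)$ be defined on the laws of all ergodic triples for which this rate is finite. The three processes may influence one another in any way.

Put $Q=\mathrm P(Y_0\in\cdot\mid Y^{-1},W^0,X^0)$ and $Z_t=(Y_t,W_{t+1})$, so that $Z^{-1}=(Y^{-1},W^0)$.

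- **Assumption 1′.** *$J(X\to Y\|W)$ depends only on the law of $(Y^{-1},W^0,Q)$.*

- **Assumption 3.** *Let $X$ have a finite alphabet and let $(X,Z)$ have no feedback. If $W_1$ is independent of $X^0$ given $(Y^0,W^0)$, then $J(X\to Y\|W)=J(X\to Z)$.*

Assumption 3 concerns an external input that enters the network only at $Y$. Its influence on $Y$, given the rest, should equal its influence on the network as a whole.

**Theorem 3** *Let the pairwise measure satisfy Assumptions 1 and 2, with $f$ as in Theorem 2. Then Assumptions 1′ and 3 hold if and only if*
$$J(X\to Y\|W)=f\big(\mathcal I(X\to Y\|W)\big)$$
*for every ergodic triple of finite rate.*

*Proof* The displayed measure satisfies Assumption 1′. It satisfies Assumption 3 because
$$\mathcal I(X\to Z)=\mathcal I(X\to Y\|W)+\mathrm I(X^0;W_1\mid Y^0,W^0).$$

For the converse, let $R(dw\mid Z^{-1},y)$ be the conditional law of $W_1$ given $Z^{-1}$ and $Y_0=y$. Define
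$$\widetilde Q(dy,dw)=Q(dy)\,R(dw\mid Z^{-1},y).$$
This is a forecast for $Z$. By the chain rule for divergence, its gain is $\mathcal I(X\to Y\|W)$. Apply Theorem 1 to $Z$ and $\widetilde Q$ to obtain $B$.

By (b), the forecast supplied by $B$ has the same product form. Hence $W_1$ is independent of $B^0$ given $(Y^0,W^0)$. Also by (b), its first marginal has the same joint law with $Z^{-1}$ as $Q$ does. Assumptions 1′ and 3 and Theorem 2 now give
$$J(X\to Y\|W)=J(B\to Y\|W)=J(B\to Z)=f\big(\mathcal I(X\to Y\|W)\big).\qquad\square$$

## 7 Examples

### 7.1 Error-free feedback coding at capacity

Let $\kappa(\cdot\mid x)$ be a memoryless channel in which distinct inputs have distinct output laws. Fix an input law with finite mutual information $I$, and a finite distribution $p$ with $\mathrm H(p)=I$. Apply Theorem 1 to the corresponding i.i.d. pair.

The forecast supplied by $B$ at time $t$ equals $\kappa(\cdot\mid\widetilde X_t)$ for a unique input $\widetilde X_t$. This input is a time-invariant function of $(B^t,Y^{t-1})$ and has the chosen law. We obtain a stationary causal feedback encoder whose message is a.s. a function of the complete output record.

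In particular, the message entropy can equal the capacity of a binary symmetric channel, or of a Gaussian channel under an average power constraint. No bound on the decoding delay is claimed.

### 7.2 The role of each assumption

Neither assumption of Theorem 2 can be removed. The law of the source satisfies Assumption 2, and the law of the target satisfies Assumption 1. Neither is a function of the rate.

The theorem also gives a quick test for proposed measures. The expected $\chi^2$ divergence between the two forecasts satisfies Assumption 1. When $X=Y$ is i.i.d. on $m$ letters of positive probability, it equals $m-1$. Distributions of equal entropy can have different $m$, so this measure violates Assumption 2. The directed information divided by the target's entropy rate also violates it, as one sees by appending independent noise to the target.

Finally, the restriction of Assumption 2 to pairs without feedback is necessary. Let $X$ be i.i.d. with entropy $r$, and put $Y_t=(X_t,X_{t+1})$ and $Y'_t=X_t$. Then $Y'$ is sufficient, but $\mathcal I(X\to Y)=0$ and $\mathcal I(X\to Y')=r$. Without the restriction, $J$ would be constant.

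## 8 Future work

The schedule is obtained by a category argument. It would be useful to have explicit schedules, and tail bounds on the decoding delay, for point process generalized linear models. The classification requires $J$ to be defined on general ergodic pairs, because we do not show that $(B,Y)$ has finite memory when $(X,Y)$ does. Its analogue within finite-memory models is not settled here. Nor are the cases of infinite rate and of continuous time.

## 9 Conclusion

Every influence of finite rate between jointly ergodic processes has the same forecast law as an i.i.d. message that is written without error into the target. The entropy of that message is the directed information rate. Consequently, Granger's principle and modality independence, in the form of Assumptions 1 and 2, determine a measure of influence up to a function of this rate. Agreement with the Gaussian log variance ratio fixes the function.

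## Appendix A: Proof of Lemma 1

Let $r=\mathrm I(X_0;\mathbf Y\mid X^{-1})$, the right side of the claimed identity. Since $\mathrm I(X_0;Y^{-1}\mid X^{-1})=0$, the chain rule and stationarity give
$$\begin{aligned}
r&=\sum_{j\ge0}\mathrm I(X_0;Y_j\mid X^{-1},Y^{j-1})=\sum_{j\ge0}\mathrm I(X_{-j};Y_0\mid X^{-j-1},Y^{-1})\\
&=\lim_{m\to\infty}\mathrm I(X_{-m}^0;Y_0\mid X^{-m-1},Y^{-1})\le\mathcal I(X\to Y).
\end{aligned}$$

For the reverse inequality, fix $m$. Then
$$n\,\mathrm I(X_{-m}^0;Y_0\mid Y^{-1})\le\sum_{t=1}^n\mathrm I(X_{1-m}^n;Y_t\mid Y^{t-1})\le\mathrm H(X_{1-m}^n)-\mathrm H(X_{1-m}^n\mid\mathbf Y).$$
By the chain rule and stationarity, the right side is $nr+o(n)$. Divide by $n$, let $n\to\infty$, and then let $m\to\infty$. This gives $\mathcal I(X\to Y)\le r$. $\square$

## Appendix B: Proof of Lemma 3

Divide $[0,1)$ into $N=\lceil e^{ck}\rceil$ equal intervals, and fix one of them, $A$. Let $\mathcal G_t$ be generated by $(Y^t,V_1^t)$, and put $w_t=\mathrm P(\Xi_0\in A\mid\mathcal G_t)$.

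The map taking $\Xi_0$ to $\Xi_t$ is determined by $\mathcal G_t$. It is composed of rotations and continuous nondecreasing maps of $[0,1]$ onto itself. On the circle, it therefore takes $A$ and its complement to arcs that share at most their endpoints. By Lemma 2, applied conditionally on the rotations, $\Xi_t$ is uniform given $\mathcal G_t$. Hence the image of $A$ has length $w_t$.

Suppose that $w=w_t\in(0,1)$, and write $\omega=Y^t$. After the next rotation the arc is $[u,u+w]$, with $u$ uniform. Given $\mathcal G_t$ and $u$, let $P_1$ and $P_0$ be the laws of $Y_{t+1}$ on the events $\Xi_0\in A$ and $\Xi_0\notin A$. Then
$$\Delta(u)\triangleq P_1(C)-P_0(C)=\frac1{w(1-w)}\int_u^{u+w}\big(K_{\omega,\theta}(C)-P_\omega(C)\big)\,d\theta,$$
with $\theta$ read modulo 1. The Fourier coefficients of $\Delta$ at $\pm1$ have modulus
$$\sqrt{\gamma(\omega)}\,\frac{\sin\pi w}{\pi w(1-w)}\ge\sqrt{\gamma(\omega)}.$$
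So $\int_0^1\Delta(u)^2du\ge2\gamma(\omega)$.

We also have $\int\sqrt{dP_1\,dP_0}\le\sqrt{1-\Delta(u)^2}\le1-\Delta(u)^2/2$. By Bayes' rule,
$$\begin{aligned}
\mathrm E\Big[\sqrt{w_{t+1}(1-w_{t+1})}\,\Big|\,\mathcal G_t\Big]
&=\sqrt{w(1-w)}\int_0^1\Big(\int\sqrt{dP_1\,dP_0}\Big)du\\
&\le e^{-\gamma(\omega)}\sqrt{w(1-w)}.
\end{aligned}$$
The resulting inequality holds trivially when $w\in\{0,1\}$.

With $\Gamma_t=\sum_{j<t}\gamma(Y^j)$, summed from $j=0$, the process $e^{\Gamma_t}\sqrt{w_t(1-w_t)}$ is therefore a supermartingale. Summing over the $N$ intervals,
$$\mathrm E\Big[e^{\Gamma_k}\sum_A\sqrt{w_k^A(1-w_k^A)}\Big]\le\sqrt N.$$

Let $\widehat\Xi_0$ be the midpoint of a most probable interval. The conditional probability that this interval is wrong is
$$1-\max_Aw_k^A\le\sum_Aw_k^A(1-w_k^A)\le\sum_A\sqrt{w_k^A(1-w_k^A)}.$$
The error probability is thus at most $\mathrm P(\Gamma_k<ck)+\sqrt N e^{-ck}$. The first term tends to zero by the ergodic theorem, and the second by the choice of $N$. $\square$

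## Appendix C: Proof of Lemma 4

Put $\tau=kL$. Release at the times $1,L+1,\dots,(k-1)L+1$, and hold during $(\tau,n]$. For now, let the rotations $V$ at the times in $S$ be independent, uniform, and known to the decoder. Lemma 2 applies conditionally on $V$. We show that the error probability tends to zero as $k\to\infty$. For large $k$, some fixed value of $V$ then has the required property.

**1. The inverse update.** Let $G_t(\xi)=\min\{\theta:F_t(\theta)\ge\xi\}$ and $\rho_t=\rho(Y_t\mid\Theta_t,Y^{t-1})$. Given $Y^t$, the value $\Theta_t$ has density $F_t'$. So a.s. $F_t$ is differentiable at $\Theta_t$, with derivative $\rho_t>0$. It follows that $G_t(\Xi_t)=\Theta_t$ and $G_t'(\Xi_t)=1/\rho_t$.

For $\delta>0$ define
$$D_t=\sup\Big\{\frac{|G_t(\xi)-G_t(\Xi_t)|}{|\xi-\Xi_t|}:\ \xi\in[0,1],\ 0<|\xi-\Xi_t|<\delta\Big\}.$$
This is a fixed function of $(Y^t,\Theta_t)$, whose law depends on neither $t$ nor the commands.

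Since $\Xi_t$ is uniform given $Y^t$, inequality (1) bounds $\log D_t$ above by an integrable variable, uniformly in $\delta$. As $\delta\downarrow0$, $\log D_t$ decreases to $-\log\rho_t$, which is integrable with mean $-I$. Since $\mathrm H(p)=I$, we can fix $\delta$ so that
$$\ell_t\triangleq\log D_t-\log p(B_t)\quad\text{satisfies}\quad0\le\mathrm E\ell_t<\frac c{4L}.\tag{4}$$

**2. A law of large numbers.** Imagine the first phase continued forever, with a release and a fresh uniform rotation at every time $jL+1$. This process does not depend on $k$, and it agrees with ours through time $\tau$. Put $\psi(\omega)=\mathrm E[\log D_t\mid Y^{t-1}=\omega]$ and
$$U_j=\sum_{t=jL+1}^{(j+1)L}\big(\log D_t-\psi(Y^{t-1})\big).$$

Let $\mathcal F_j$ be generated by the entire run through time $jL$. Given $\mathcal F_j$, the value $\Theta_{jL+1}$ is uniform and the queue has just been emptied. Hence the conditional law of the next block of pairs $(\Theta_t,Y_t)$ depends only on $Y^{jL}$, by the same rule for every $j$. Moreover, the argument of Lemma 2 shows that within this block $\Theta_t$ is uniform given $\mathcal F_j$ and $Y^{t-1}$.

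Thus $(U_j)$ is a stationary, integrable martingale difference sequence, and its averages tend to zero a.s. The contribution of an incomplete block is negligible, since the summands are identically distributed and integrable. Apply the ergodic theorem to $\psi(Y^{t-1})$ and the strong law to $\log p(B_t)$. Together these give
$$\sum_{t=1}^s\ell_t=s\,\mathrm E\ell_1+o(s)\quad\text{a.s.}$$
By (4), with probability tending to one,
$$\max_{1\le t\le\tau}\ \sum_{u=t}^\tau\ell_u\le ck/2.\tag{5}$$

**3. Backward decoding.** Lemma 3, applied at time $\tau$, gives an estimate such that, with probability tending to one,
$$|\widehat\Xi_\tau-\Xi_\tau|\le e^{-ck}.\tag{6}$$

From $(Y^n,V)$ the decoder knows every $F_t$, every command and every queue length. Starting from $\widehat\Xi_\tau$, it does the following for $t=\tau,\dots,1$. It applies $G_t$, subtracts the rotation modulo 1, and undoes the pushes made at time $t$, reading off their letters.

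Put $p_*=\min_bp(b)$ and $\epsilon_k=p_*^{-L}e^{-ck/2}$, and take $k$ large enough that $\epsilon_k<\delta$. At most $L$ letters are pushed at any time up to $\tau$. By Lemma 2, the true register value just before each push or rotation is conditionally uniform. So, except with probability at most $2\epsilon_k(L+1)\tau\to0$,
$$\text{all these values lie in }(\epsilon_k,1-\epsilon_k).\tag{7}$$

Assume (5)–(7). We check, by induction over the backward operations, that the decoder always uses the correct branch of each inverse map and has error at most $\epsilon_k$.

Along the correct branches, applying $G_u$ multiplies an error smaller than $\delta$ by at most $D_u$. Undoing a rotation leaves the error unchanged. Undoing the push of $B_u$ multiplies it by $1/p(B_u)\ge1$. The letters pushed during $[t,\tau]$ have indices in $(t-L,\tau]$. At every stage of undoing time $t$, the error along the correct branch is therefore at most
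$$e^{-ck}\,p_*^{-L}\exp\Big(\sum_{u=t}^\tau\ell_u\Big)\le\epsilon_k.$$

By (7), applying the correct affine branch of an inverse push or rotation to the decoder's value gives a number in $(0,1)$. Only one branch can do so, and it is the one that the decoder uses. This completes the induction.

The decoder thus reads correctly every letter pushed by time $\tau$. These include $B_1^{(k-1)L}$. $\square$

## References

Barnett L, Barrett A, Seth A. Granger causality and transfer entropy are equivalent for Gaussian variables. Physical Review Letters. 2009; 103:238701.

Burton R, Rothstein A. Isomorphism theorems in ergodic theory. Technical report, Oregon State University; 1977.

Chamberlain G. The general equivalence of Granger and Sims causality. Econometrica. 1982; 50:569–581.

Geweke J. Measurement of linear dependence and feedback between multiple time series. Journal of the American Statistical Association. 1982; 77:304–313.

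Gouriéroux C, Monfort A, Renault E. Kullback causality measures. Annales d'Économie et de Statistique. 1987; 6/7:369–410.

Granger C. Investigating causal relations by econometric models and cross-spectral methods. Econometrica. 1969; 37:424–438.

Horstein M. Sequential transmission using noiseless feedback. IEEE Transactions on Information Theory. 1963; 9:136–143.

Jiao J, Courtade T, Venkat K, Weissman T. Justification of logarithmic loss via the benefit of side information. IEEE Transactions on Information Theory. 2015; 61. arXiv:1403.4679.

Kallenberg O. Foundations of modern probability. 2nd ed. Springer; 2002.

Kieffer J. Zero-error stationary coding over stationary channels. Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete. 1981; 56:113–126.

Li CT, El Gamal A. An efficient feedback coding scheme with low error probability for discrete memoryless channels. IEEE Transactions on Information Theory. 2015; 61.

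Massey J. Causality, feedback and directed information. Proceedings of ISITA. 1990:303–305.

Meshalkin L. A case of isomorphism of Bernoulli schemes. Doklady Akademii Nauk SSSR. 1959; 128:41–44.

Ooi J, Wornell G. Fast iterative coding techniques for feedback channels. IEEE Transactions on Information Theory. 1998; 44.

Ornstein D, Weiss B. Entropy is the only finitely observable invariant. Journal of Modern Dynamics. 2007; 1:93–105.

Quinn C, Coleman T, Kiyavash N, Hatsopoulos N. Estimating the directed information to infer causal relationships in ensemble neural spike train recordings. Journal of Computational Neuroscience. 2011; 30:17–44.

Shayevitz O, Feder M. Optimal feedback communication via posterior matching. IEEE Transactions on Information Theory. 2011; 57:1186–1222.

Shayevitz O, Feder M. A simple proof for the optimality of randomized posterior matching. IEEE Transactions on Information Theory. 2016; 62. arXiv:1507.08929.

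Sinai Ya. On a weak isomorphism of transformations with invariant measure. Matematicheskii Sbornik. 1964; 63:23–42.

Townsend J, Bird T, Barber D. Practical lossless compression with latent variables using bits back coding. International Conference on Learning Representations. 2019.
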